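# Approximate subdifferentials of Lipschitz functions: the generic values

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a meagre set of points, the approximate subdifferentials of Lipschitz functions on a separable Banach space. A bounded mapping with the Baire property and nonempty weak-star compact values is generically such a subdifferential if and only if its generic value is *hull-connected*. This means that no weak-star closed convex set cuts out of it a nonempty, proper, relatively open subset. On the line these sets are the intervals. In the plane they include all continua and some Cantor sets. We also construct a Lipschitz function on the plane whose approximate subdifferential is the same disconnected set at every point. Thus Katriel's question, whether the approximate and Clarke subdifferentials are generically equal, has a negative answer from dimension two on. A one-point form of the condition characterizes the values at points of differentiability (in separable spaces) and the values that can be prescribed outside a set of small measure (in $\mathbb R^n$).

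**Key words.** approximate subdifferential, Clarke subdifferential, marginal function, Baire category, Darboux property.

**AMS Subject Classifications.** 49J52, 26B05, 54E52, 58C20.

**Abbreviated title.** Generic values of approximate subdifferentials

## Introduction.

Sensitivity estimates for a marginal function

$$m(x):=\inf\{g(y):y\in G(x)\}$$

are often written with the approximate subdifferential $\partial_A$, because it need not be convex and can be smaller than the Clarke subdifferential $\partial_C$. Allali [2] gives such estimates for Lipschitz $m$ when the infimum may fail to be attained.

That failure changes the typical behaviour of $m$. Suppose that a Lipschitz function on $\mathbb R^n$ is the infimum of countably many $C^1$ functions. If the infimum is attained on a residual set, Baire's theorem shows that the function is $C^1$ on a dense open set, where $\partial_A$ and $\partial_C$ are the same singleton. Without attainment there is no restriction, since every Lipschitz function is the infimum of its mollifications raised by small constants. One is led to ask what $\partial_Am(x)$ can be at a typical point, and whether it is then any smaller than $\partial_Cm(x)$.

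The second question is the title of Katriel's paper [14], where generic equality is proved on the real line. Borwein, Borwein and Wang [4] showed that in dimension two or more the two subdifferentials may differ almost everywhere. To our knowledge, the question about category has remained open in these dimensions.

Here we answer both questions. In separable spaces the generic values of $\partial_A$ are exactly the hull-connected sets, and they may be prescribed from point to point with no integrability condition (Theorem 2.2 and Corollary 2.5). They need be neither convex nor connected. In $\mathbb R^n$, replacing category by measure gives a strictly larger class of sets when $n\ge2$ (Theorem 2.3).

The necessary conditions hold in every Banach space, at the points specified in Theorem 2.1. The converse statements are proved for weak-star metrizable sets. We do not characterize the values at arbitrary points, and for the sets that occur as the value at *every* point we give only a sufficient condition.

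## 1. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $\mathbb B_X$ is its closed unit ball, $B(x,r)$ is an open ball and $\mathcal F(X)$ is the family of finite dimensional subspaces of $X$. **Topological terms in $X^*$ refer to the weak-star topology unless the norm is mentioned.** Elements of $X^*$ are also regarded as functions on $X$.

Let $f$ be Lipschitz near $x$. For $L\in\mathcal F(X)$, let $\partial_Lf(x)$ be the set of $x^*\in X^*$ such that

$$f(x+l)\ge f(x)+\langle x^*,l\rangle-o(\|l\|)\qquad(l\in L,\ l\to0).$$

The Dini subdifferential and the approximate subdifferential are

$$\partial^-f(x)=\bigcap_{L\in\mathcal F(X)}\partial_Lf(x),\qquad \partial_Af(x)=\bigcap_{L\in\mathcal F(X)}\limsup_{y\to x}\partial_Lf(y), \tag{1.1}$$

where the upper limit is taken along norm $\times$ weak-star convergent nets. In finite dimensions $\partial_A$ is the subdifferential of Mordukhovich [17]. The general construction is due to Ioffe [11], [12], [13], from whom we take the following facts about locally Lipschitz functions.

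* The set $\partial_Af(x)$ is nonempty and compact, contains $\partial^-f(x)$, and satisfies $\overline{\rm co}\,\partial_Af(x)=\partial_Cf(x)$. In particular, $f$ is $k$-Lipschitz on an open ball if and only if $\partial_Af\subset k\mathbb B_{X^*}$ there.
* The mapping $\partial_Af$ is upper semicontinuous and has closed graph.
* One has $\partial_A(f+g)\subset\partial_Af+\partial_Ag$. For continuous convex functions, $\partial_A$ is the subdifferential $\partial$ of convex analysis.

We will use two consequences.

**(A)** If $x^*\in\partial_Af(x)$, $L\in\mathcal F(X)$ and $\epsilon>0$, there are $y\in B(x,\epsilon)$ and $y^*\in\partial_Lf(y)$ with $\|(y^*-x^*)|_L\|<\epsilon$.

**(B)** If $\phi$ is convex and continuous and the restriction of $f+\phi$ to $z+L$ has a local minimum at $z$, then $x^*+u^*$ vanishes on $L$ for some $x^*\in\partial_Af(z)$ and $u^*\in\partial\phi(z)$.

The first is contained in (1.1). For the second, $f+\phi+N\,d(\cdot,z+L)$ has a local minimum at $z$ for large $N$ (see [6, Proposition 2.4.3]), and the sum rule applies.

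The next proposition is an elementary estimate of the kind considered in [2]. The infimum in it need not be attained.

**1.1 Proposition.** *Let $\Omega\subset X$ be open and $D\subset X^*$ compact. Let $(f_i)$ be a family of locally Lipschitz functions with $\partial_Af_i\subset D$ on $\Omega$. If $f:=\inf_if_i$ is finite on $\Omega$, then it is locally Lipschitz and $\partial_Af\subset D$ on $\Omega$.*

*Proof.* The $f_i$ have a common Lipschitz constant on each ball contained in $\Omega$, so $f$ is locally Lipschitz. Let $x^*\in\partial_Af(x)$, fix $L$ and a small $\epsilon>0$, and take $y,y^*$ from (A). For some small $r>0$,

$$f(y+l)-\langle y^*,l\rangle+2\epsilon\|l\|\ge f(y)+\epsilon r\qquad(l\in L,\ \|l\|=r).$$

Choose $i$ with $f_i(y)<f(y)+\epsilon r$. As $f_i\ge f$, the function $l\mapsto f_i(y+l)-\langle y^*,l\rangle+2\epsilon\|l\|$ attains its minimum over $r\mathbb B_L$ at an interior point. By (B), some $z^*\in D$ satisfies $\|(z^*-x^*)|_L\|\le3\epsilon$. Since $L$ and $\epsilon$ are arbitrary, $x^*\in D$. ∎

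**1.2 Definition.** Let $K\subset X^*$ be nonempty and compact. A *convex piece* of $K$ is a set $K\cap C$, with $C$ closed and convex, which is relatively open in $K$. The set $K$ is *rooted at* $p\in K$ if the only convex piece containing $p$ is $K$. It is *hull-connected* if it is rooted at each of its points.

Every connected compact set is hull-connected. On the real line, a set rooted at some point is an interval. In the plane, a circle together with its centre is rooted at each point of the circle, but is not hull-connected. Hanner and Rådström [10] considered a weaker notion, in which only half-spaces are allowed to cut.

If $Q\subset X^*$ is compact and metrizable, $\mathcal K(Q)$ denotes the compact metric space of its nonempty closed subsets, with a Hausdorff metric. We will use the fact that a map into $\mathcal K(Q)$ with the Baire property has a continuous restriction to some residual set [15, Theorem 8.38]. Upper semicontinuous mappings are Borel and so have this property.

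## 2. The values of approximate subdifferentials.

Several kinds of prescription are already known. Borwein, Moors and Wang [5] obtain Lipschitz functions with prescribed convex subdifferentials by category arguments. For everywhere differentiable functions, Malý [16] proved a Darboux property of the gradient. Daniilidis, Deville and Tapia-García [8] realized all compact connected sets with nonempty interior in $\mathbb R^n$ as values at single points.

We first state the Darboux property that holds for all Lipschitz functions, together with its converse.

**2.1 Theorem.** *Let $f$ be Lipschitz near a point $\bar x$ of a Banach space $X$.*

*i) The set $\partial_Af(\bar x)$ is rooted at every $p\in\partial^-f(\bar x)$.*

*ii) Suppose that $\bar x\in\Gamma$, where $\Gamma$ is dense in a neighborhood of $\bar x$, and that the restriction of $\partial_Af$ to $\Gamma$ is lower semicontinuous at $\bar x$. Then $\partial_Af(\bar x)$ is hull-connected.*

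*iii) Conversely, every compact metrizable set $K\subset X^*$ rooted at $p$ is the approximate subdifferential at $0$ of a Lipschitz function whose Fréchet derivative at $0$ is $p$.*

The next theorem is our main result. When $X$ is separable, $Q$ may be any closed ball of $X^*$.

**2.2 Theorem.** *Let $X$ be a Banach space, let $Q\subset X^*$ be nonempty, convex, compact and metrizable, and let $M:X\to\mathcal K(Q)$ have the Baire property. The following are equivalent.*

*i) There is a Lipschitz function $f$ on $X$ such that $\partial_Af(x)=M(x)$ for all $x$ in a residual set.*

*ii) The set $M(x)$ is hull-connected for all $x$ in a residual set.*

**2.3 Theorem.** *Let $\Omega\subset\mathbb R^n$ be open and of finite measure. Let $M$ be a measurable mapping on $\Omega$ with nonempty compact values in $\mathbb R^n$, and let $v$ be a measurable selection of $M$. The following are equivalent.*

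*i) For every $\epsilon>0$ there is a Lipschitz function $f$ on $\mathbb R^n$ such that $\nabla f=v$ and $\partial_Af=M$ on $\Omega$ outside a set of measure less than $\epsilon$.*

*ii) The set $M(x)$ is rooted at $v(x)$ for almost every $x\in\Omega$.*

**2.4 Theorem.** *Let $X$ be separable and let $U\subset X^*$ be nonempty, bounded and norm open. Suppose that ${\rm co}\,U_1$ meets $U\setminus U_1$ whenever $U_1$ is a nonempty proper union of norm components of $U$. Then there is a Lipschitz function $f$ on $X$ such that $\partial_Af(x)=\overline U$ for every $x\in X$.*

**2.5 Corollary.** *The approximate subdifferential of a locally Lipschitz function on a separable Banach space is hull-connected on a residual set.*

*Proof.* Cover $X$ by countably many balls on which the function is Lipschitz. On each of them, its approximate subdifferential has a continuous restriction to a residual set. Apply Theorem 2.1 ii). ∎

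For $X=\mathbb R$ this is Katriel's theorem. In higher dimensions the situation is different.

**2.6 Corollary.** *Let $X$ be a separable Banach space of dimension at least two.*

*i) There is a Lipschitz function on $X$ whose approximate subdifferential is the same disconnected set at every point. In particular, $\partial_Af(x)\ne\partial_Cf(x)$ for all $x$.*

*ii) There is a Lipschitz function on $X$ whose approximate subdifferential is a fixed Cantor set at every point of a residual set.*

Category and measure give different answers. By Theorem 2.3, a circle together with its centre can be the value of $\partial_Af$ on all of a square but a set of arbitrarily small measure. By Theorem 2.1 ii), it is never the value on a somewhere dense set.

## 3. The necessary conditions.

The argument is a descent estimate in the spirit of the mean value inequalities of Clarke and Ledyaev [7].

*Proof of Theorem 2.1 i) and ii).* Put $K=\partial_Af(\bar x)$ and suppose that $K\cap C$ is a nonempty proper convex piece. We may take $C$ compact. Let $\sigma(l)=\max_{c\in C}\langle c,l\rangle$.

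The compact sets $C$ and $K\setminus C$ are disjoint. Hence there are $L\in\mathcal F(X)$ and $\delta>0$ such that the continuous function

$$\rho(x^*):=\min_{c\in C}\|(x^*-c)|_L\|=\max_{l\in\mathbb B_L}\big[\langle x^*,l\rangle-\sigma(l)\big]$$

exceeds $3\delta$ on $K\setminus C$. By upper semicontinuity there is $R>0$ such that $f$ is Lipschitz on $B(\bar x,3R)$ and

$$\partial_Af(x)\subset\{\rho<\delta\}\cup\{\rho>3\delta\}\qquad\text{for }x\in B(\bar x,3R). \tag{3.1}$$

Let $Z$ be the set of $x\in B(\bar x,R)$ such that $\partial_Af(x)$ meets $\{\rho>3\delta\}$. By (3.1) and the closedness of the graph, $Z$ is closed in $B(\bar x,R)$. It contains $\bar x$.

Put $s(l)=\sigma(l)+2\delta\|l\|$. We claim that for $x\in Z$ and $0<r<R$,

$$f(x-l)+s(l)\le f(x)\qquad\text{for some }l\in L\text{ with }\|l\|=r. \tag{3.2}$$

By (A) there are points $y$ arbitrarily close to $x$ and $y^*\in\partial_Lf(y)$ with $\rho(y^*)>3\delta$. Choose a unit vector $h\in L$ with $\langle y^*,h\rangle>s(h)$. For small $t>0$, the point $w=y+th$ satisfies

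$$f(w-th)+s(th)<f(w).$$

So the minimum of $l\mapsto f(w-l)+s(l)$ over $r\mathbb B_L$ is less than $f(w)$, and is attained at some $l\ne0$.

Suppose that $\|l\|<r$. By (B), some $x^*\in\partial_Af(w-l)$ agrees on $L$ with an element of $\partial s(l)$. Then $x^*\le s$ on $L$, with equality at $l\neq0$, so that $\rho(x^*)=2\delta$. This contradicts (3.1). Hence $\|l\|=r$. Letting $w\to x$ and using the compactness of the sphere of $L$, we obtain (3.2).

If $p\in\partial_Lf(x)$ and $\rho(p)<\delta$, then for $l\in L$

$$f(x-l)+s(l)\ge f(x)+\delta\|l\|-o(\|l\|).$$

This is incompatible with (3.2) for small $r$. Therefore

$$\partial_Lf(x)\cap\{\rho<\delta\}=\emptyset\qquad\text{for every }x\in Z. \tag{3.3}$$

Taking $x=\bar x$ shows that $K\cap C$ contains no element of $\partial^-f(\bar x)$, which proves i).

Under the hypothesis of ii), $Z$ contains all points of $\Gamma$ near $\bar x$. Being relatively closed, it is a neighborhood of $\bar x$. Applying (A) to an element of $K\cap C$ then contradicts (3.3). ∎

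*Proof of i) $\Rightarrow$ ii) in Theorems 2.2 and 2.3.* In Theorem 2.2, choose a residual set $\Gamma$ on which $\partial_Af=M$ and to which the restriction of $M$ is continuous. Then apply Theorem 2.1 ii). In Theorem 2.3, apply Theorem 2.1 i) with $p=\nabla f(x)$ and let $\epsilon\to0$. ∎

## 4. Functions with prescribed approximate subdifferentials.

All the functions in this section are built as infima. Moving a gradient along a path by a localized perturbation is a familiar idea (compare Gromov's local flexibility lemma in [3]). The additional step here is to cut the top off a ridge, which lets the gradient jump across a gap.

Let $U\subset X^*$ be bounded and norm open. A Lipschitz function $h$ on $X$ is called *$U$-admissible* if

* it is locally affine on a dense open set, and
* there are a compact set $D$ and $\epsilon>0$ such that $\partial_Ah\subset D$ on $X$ and $D+\epsilon\mathbb B_{X^*}\subset U$.

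This class is stable under translations, addition of constants and the rescalings $h\mapsto\lambda h(\cdot/\lambda)$, $\lambda>0$. By Proposition 1.1 it is also stable under finite minima.

For $p,q\in U$ we write $p\rightsquigarrow q$ if there is a $U$-admissible function $g$ such that $g-p$ is bounded and $g=q$ near the origin.

**4.1 Lemma.** *Suppose that $p\rightsquigarrow q$. Let $f$ be a Lipschitz function on $X$ such that*

$$f(x)\le f(a)+\langle p,x-a\rangle+o(\|x-a\|)\qquad(x\to a).$$

*For each $\eta>0$ there are $r\in(0,\eta)$, a $U$-admissible function $h$ and a Lipschitz function $\tilde f$ such that*

$$\tilde f=\min(f,h)\ \text{ on }B(a,r),\qquad \tilde f=f\ \text{ outside }B(a,r/2),\qquad f-\eta\le\tilde f\le f,$$

*and $\tilde f-q$ is constant near $a$.*

We will say that $\tilde f$ is obtained by *inserting the slope $q$ at $a$, within $U$, with precision $\eta$*.

*Proof.* We may assume that $a=0$ and $f(0)=0$. Let $g$ witness $p\rightsquigarrow q$, with $\partial_Ag\subset D$ and $D+2\epsilon\mathbb B_{X^*}\subset U$. Choose $r<\eta$ so small that $\gamma:=\epsilon r/32$ satisfies $3\gamma\le\eta$ and $f\le p+\gamma$ on $B(0,r)$. After rescaling $g$, we have $|g-p|\le\gamma$.

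Take a compact nowhere dense set $E\subset[r/4,r/2]$ of measure $r/8$, and let $\theta(t)$ be the measure of $E\cap[0,t]$. The function $\theta(\|\cdot\|)$ is $1$-Lipschitz and locally constant on a dense open set. By the sum rule,

$$h:=g-\gamma+\epsilon\,\theta(\|\cdot\|)$$

is $U$-admissible. On $B(0,r)$ we have $f-h\le3\gamma$. For $r/2\le\|x\|<r$ we have $h(x)-f(x)\ge-3\gamma+\epsilon r/8>0$. Near the origin, $h=q-\gamma<f$. So it suffices to put $\tilde f=\min(f,h)$ on $B(0,r)$ and $\tilde f=f$ elsewhere. ∎

**4.2 Lemma.** *Let $p\in U$ and $R=\{q\in U:p\rightsquigarrow q\}$. Then $p\in R$, and every convex subset of $U$ which meets ${\rm co}\,R$ is contained in $R$.*

*Proof.* If the segment $[q,q']$ lies in $U$, the function

$$q+\max(-1,\min(1,q'-q))$$

shows that $q\rightsquigarrow q'$. In particular $p\in R$.

Now let $V\subset U$ be convex, and let $q\in V$ be a convex combination of $q_1,\dots,q_k\in R$. Let $g_i$ witness $p\rightsquigarrow q_i$ and put $f=\min_ig_i$. Then $f$ is $U$-admissible, $f-p$ is bounded and $f(0)=0$. Near the origin, $f=\min_iq_i\le q$.

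For $q'\in V$ we have $q\rightsquigarrow q'$, so Lemma 4.1 allows us to insert the slope $q'$ in $f$ at $0$. The resulting function is $U$-admissible by Proposition 1.1. After addition of a constant, it witnesses $p\rightsquigarrow q'$. ∎

Let $Q\subset X^*$ be convex, compact and metrizable. Choose a sequence $(e_j)_{j\ge1}$ in $\mathbb B_X$ that separates the points of $Q$, and put

$$|x^*|=\sum_j2^{-j}|\langle x^*,e_j\rangle|\le\|x^*\|.$$

This seminorm defines the topology of $Q$. We write $d$ and $d_H$ for the associated distance and Hausdorff distance. For $k\in Q$, $K\in\mathcal K(Q)$ and $\epsilon>0$, set

$$V(k,\epsilon)=\{u+w:\ u\in Q,\ |u-k|<\epsilon,\ \|w\|<\epsilon\},\qquad U(K,\epsilon)=\bigcup_{k\in K}V(k,\epsilon).$$

Each $V(k,\epsilon)$ is convex, bounded and norm open. We have

$$U(K',\epsilon')\subset U(K,\epsilon)\quad\text{if }d_H(K,K')+\epsilon'\le\epsilon,\qquad\text{and}\qquad\bigcap_{\epsilon>0}\overline{U(K,\epsilon)}=K. \tag{4.1}$$

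The equality holds because $\overline{U(K,\epsilon)}$ lies in the compact set $\{u\in Q:d(u,K)\le\epsilon\}+\epsilon\mathbb B_{X^*}$.

**4.3 Lemma.** *If $K\in\mathcal K(Q)$ is rooted at $k$ and $p\in V(k,\epsilon)$, then $p\rightsquigarrow q$ within $U(K,\epsilon)$ for every $q\in U(K,\epsilon)$.*

*Proof.* Let $R$ be as in Lemma 4.2, with $U=U(K,\epsilon)$. For $k'\in K$, the set $V(k',\epsilon)$ is either contained in $R$ or disjoint from ${\rm co}\,R$. Hence $K_1:=K\cap R$ contains $k$ and is relatively open in $K$.

If $k'\in K\cap\overline{\rm co}\,K_1$, then $V(k',\epsilon)$ meets ${\rm co}\,K_1$, and so $k'\in K_1$. Thus $K_1$ is a convex piece containing $k$. It follows that $K_1=K$ and $R=U(K,\epsilon)$. ∎

*Proof of Theorem 2.1 iii).* The set $Q=\overline{\rm co}\,K$ is compact and metrizable, being the image of the probability measures on $K$ under the barycentre map. Let $(q_n)_{n\ge1}$ be a sequence in $K$ having every point of $K$ as a cluster point, and take $a_n\in X$ with $\|a_n\|=2^{-n}$.

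Obtain $f_n$ from the linear function $p$ by inserting the slope $q_n$ at $a_n$, within $U(K,1/n)$, with precision $4^{-n-1}$. Put $f=\inf_nf_n$, which is Lipschitz by Proposition 1.1.

The modifications take place in disjoint balls, and $f(x)-\langle p,x\rangle=O(\|x\|^2)$. Since $q_n\in\partial_Af(a_n)$, we have $K\subset\partial_Af(0)$. For each $m$, we have $f=\inf_{n\ge m}f_n$ near $0$. Hence $\partial_Af(0)\subset\overline{U(K,1/m)}$ by Proposition 1.1, and (4.1) completes the proof. ∎

*Proof of ii) $\Rightarrow$ i) in Theorem 2.2.* Let $\Gamma$ be a residual set on which the values of $M$ are hull-connected and to which the restriction of $M$ is continuous.

*Step 1: the construction.* We define a decreasing sequence $(f_n)$ of Lipschitz functions and families $\mathcal B_n$ of pairwise disjoint open sets, called cells. The union of each family is dense in $X$. For $n\ge1$, every cell $B\in\mathcal B_n$ is a ball of radius $r_B\le2^{-n}$ contained in a cell of $\mathcal B_{n-1}$, its parent.

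Each cell $B\in\mathcal B_n$ carries a hull-connected set $K_B\in\mathcal K(Q)$ and a number $\epsilon_B>0$. With $U_B:=U(K_B,\epsilon_B)$, we require the following.

(a) $d_H(M(x),K_B)<\epsilon_B/2$ for all $x\in B\cap\Gamma$.

(b) $f_n$ is affine on $B$, with slope $p_B\in U_B$.

(c) If $n\ge1$, then $U_B$ is contained in the corresponding set of the parent.

(d) $\partial_Af_m\subset\overline{U_B}$ on $B$ for all $m\ge n$.

We start with $\mathcal B_0=\{X\}$, $r_X=1$, $K_X=Q$, any $\epsilon_X>2\,{\rm diam}\,Q$ and any $f_0\in Q$.

Suppose that stage $n$ is complete, and let $B\in\mathcal B_n$. Choose $a_0\in B\cap\Gamma$ and $q_0\in M(a_0)$; by (a), $q_0\in U_B$. Choose a finite $\epsilon_B$-net $q_1,\dots,q_N$ of $K_B$, and further distinct points $a_1,\dots,a_N\in B$. By Lemma 4.3, $p_B\rightsquigarrow q_i$ within $U_B$ for $0\le i\le N$.

Obtain $f_{B,i}$ from $f_n$ by inserting the slope $q_i$ at $a_i$, within $U_B$. The precision is taken to be at most $2^{-n}r_B$, and so small that the modifications occur in disjoint closed balls inside $B$. Put

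$$f_{n+1}=\inf_{B,i}f_{B,i}.$$

Near any point, $f_{B,i}$ equals either $f_n$ or the minimum of $f_n$ and a $U_B$-admissible function, the latter occurring only in $B$. So (c) and Proposition 1.1 give (d) with $m=n+1$ for all cells already constructed. Applied to the cell $X$, this shows that $f_{n+1}$ is Lipschitz.

On a dense open subset of $B$, the function $f_{n+1}$ is locally affine with slopes in $U_B$. Near $a_i$ its slope is $q_i$. As the children of $B$, take a maximal disjoint family of balls in $B$, of radii at most $2^{-n-1}$, on each of which $f_{n+1}$ is affine with slope in $U_B$. We require this family to contain a ball centred at each $a_i$. By maximality its union is dense in $B$.

The child $B'$ centred at $a_0$ is called *distinguished*. We put $K_{B'}=M(a_0)$ and $\epsilon_{B'}=\epsilon_B/2$, and we choose its radius small enough for (a) to hold. All other children inherit $K_B$ and $\epsilon_B$. Then (a) and (b) hold at stage $n+1$, and (c) follows from (4.1).

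*Step 2: the limit.* Put $f=\inf_nf_n$. On a cell $B\in\mathcal B_n$ we have

$$0\le f_n-f\le2^{1-n}r_B .$$

By (d) and Proposition 1.1, $f$ is Lipschitz and

$$\partial_Af\subset\overline{U_B}\quad\text{on every cell }B. \tag{4.2}$$

For $B\in\mathcal B_n$ with $n\ge1$, the function $f-p_B$ oscillates by at most $2^{1-n}r_B$ on $\overline B$. Ekeland's principle [9] gives a point $y$, within $r_B/2$ of the centre, at which $f-p_B+2^{2-n}\|\cdot-y\|$ has a local minimum. By the sum rule,

$$\text{there are }y\in B\text{ and }y^*\in\partial_Af(y)\text{ with }\|y^*-p_B\|\le2^{2-n}. \tag{4.3}$$

*Step 3: generic points.* Every nonempty open set contains cells of all large generations, and every cell has a distinguished child. So, for each $m$, the distinguished cells of generations at least $m$ have dense open union. Hence the points of $\Gamma$ that lie in infinitely many distinguished cells form a residual set.

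Let $x$ be such a point, and let $B_n\in\mathcal B_n$ be the cell containing it. Then $\epsilon_{B_n}\to0$. By (a), (4.1) and (4.2),

$$\partial_Af(x)\subset\bigcap_n\overline{U(M(x),2\epsilon_{B_n})}=M(x).$$

Conversely, let $k\in M(x)$. By (a) and the choice of the nets, $B_n$ has a child whose slope $k_n\in Q$ satisfies $|k_n-k|<2\epsilon_{B_n}$. Applying (4.3) to these children gives $y_n\to x$ and $y_n^*\in\partial_Af(y_n)$ with $y_n^*\to k$. Thus $k\in\partial_Af(x)$. ∎

*Proof of Theorem 2.4.* For $p\in U$, Lemma 4.2 shows that $R$ is a nonempty union of norm components of $U$ and that $U\cap{\rm co}\,R=R$. By hypothesis $R=U$. Thus $p\rightsquigarrow q$ for all $p,q\in U$.

Since $X$ is separable, $U$ contains a weak-star dense sequence $(q_j)_{j\ge0}$. Repeat Steps 1 and 2 above with $f_0\in U$ and $U_B=U$ for every cell. Omit (a) and the distinguished cells, and insert the slopes $q_0,\dots,q_n$ in every cell of $\mathcal B_n$.

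By (4.2), $\partial_Af\subset\overline U$ everywhere. Fix $x\in X$ and $j$. Every neighborhood of $x$ contains cells of arbitrarily large generation with slope $q_j$. By (4.3) and the closedness of the graph, $q_j\in\partial_Af(x)$. Hence $\partial_Af(x)=\overline U$. ∎

For the remaining implication we use Alberti's theorem [1]: a Borel vector field on an open subset of $\mathbb R^n$ of finite measure coincides with the gradient of a $C^1$ function outside a set of arbitrarily small measure.

*Proof of ii) $\Rightarrow$ i) in Theorem 2.3.* By the theorems of Alberti and Lusin, there are a compact nowhere dense set $E\subset\Omega$ and a compactly supported $C^1$ function $u$ on $\mathbb R^n$ with these properties:

* $\Omega\setminus E$ has measure less than $\epsilon$;
* the restriction of $M$ to $E$ is continuous;
* for all $x\in E$, $\nabla u(x)=v(x)$ and $M(x)$ is rooted at $v(x)$.

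We may assume that $E\neq\emptyset$. Let $Q$ be a closed ball containing $M(x)$ for all $x\in E$. Choose a sequence $(x_j,q_j)$ in the graph of $M|_E$ having every point of that graph as a cluster point.

As $E$ is nowhere dense, we can choose inductively pairwise disjoint closed balls $B_j\subset B(x_j,1/j)\setminus E$ whose centres $a_j$ satisfy $\|\nabla u(a_j)-v(x_j)\|<1/j$. By Lemma 4.3, $\nabla u(a_j)\rightsquigarrow q_j$ within $U(M(x_j),1/j)$.

Obtain $u_j$ from $u$ by inserting the slope $q_j$ at $a_j$ within this set. The precision is taken to be less than both the radius of $B_j$ and ${\rm dist}(B_j,E)^2$. Then $f=\inf_ju_j$ is Lipschitz and

$$0\le u-f\le{\rm dist}(\cdot,E)^2 .$$

Hence $\nabla f=v$ on $E$.

Let $x\in E$. Since $q_j\in\partial_Af(a_j)$, we have $M(x)\subset\partial_Af(x)$. Now fix $\delta>0$. A sufficiently small neighborhood of $x$ meets only balls $B_j$ for which $j$ is large and $x_j$ is close to $x$. For these indices, $U(M(x_j),1/j)\subset U(M(x),\delta)$ by (4.1). On such a neighborhood we also have $\nabla u\in U(M(x),\delta)$. Proposition 1.1 therefore gives $\partial_Af(x)\subset\overline{U(M(x),\delta)}$. Letting $\delta\to0$ yields $\partial_Af(x)=M(x)$. ∎

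## 5. Examples.

We identify $\mathbb R^2$ with a two dimensional subspace of $X^*$. This does not affect hull-connectedness.

*Proof of Corollary 2.6 i).* Let $A$ be the polygonal line through $(0,0)$, $(2,1)$, $(0,2)$, $(2,3)$, and let $A'=A+(1,0)$. These arcs are disjoint, but

$$(1,2)\in A'\cap{\rm co}\,A,\qquad(2,1)\in A\cap{\rm co}\,A'.$$

For small $\epsilon>0$, let $U$ be the open $\epsilon$-neighborhood of $A\cup A'$ in the norm of $X^*$. It has two norm components, and the convex hull of each meets the other. Its closure is the union of the disjoint compact sets $A+\epsilon\mathbb B_{X^*}$ and $A'+\epsilon\mathbb B_{X^*}$. Apply Theorem 2.4. ∎

Corollary 2.6 ii) follows from Theorem 2.2, with $M$ constant, and the next proposition.

**5.1 Proposition.** *The hull-connected compact subsets of $\mathbb R^2$ form a complete metric space $\mathcal H$ for the Hausdorff distance. A generic element of $\mathcal H$ is a Cantor set.*

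*Proof.* We use the maximum norm, with closed unit ball $\mathbb B$. Suppose that $K\cap C$ is a nonempty proper convex piece of $K$, with $C$ compact and ${\rm dist}(K\setminus C,C)>3\delta$. Then $C+\delta\mathbb B$ cuts a nonempty proper convex piece out of every compact set at Hausdorff distance less than $\delta$ from $K$. So $\mathcal H$ is closed in the space of nonempty compact sets, and is therefore complete.

There is an arc $S$, with pairwise disjoint $\mathbb Z^2$-translates, such that $0\in S$ and $\mathbb B\subset{\rm co}\,S$. Indeed, for continuous $1$-periodic functions $\varphi$ and $\psi$, the shears

$$(x,y)\mapsto(x+\varphi(y),y),\qquad(x,y)\mapsto(x,y+\psi(x))$$

are homeomorphisms that commute with integer translations. Apply them, in this order, to $\{0\}\times[0,1/2]$. By the choice of $\varphi$ and $\psi$, the resulting arc can be made to pass through any finite set of points whose abscissae are distinct modulo $1$.

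Let $K\in\mathcal H$, $\delta>0$ and $0<\tau\le\delta/4$. For $p\in K$ put $\Lambda_p=\{\lambda\in\mathbb Z^2:\|\tau\lambda-p\|\le\delta\}$, and let

$$K'=\bigcup_{p\in K}\ \bigcup_{\lambda\in\Lambda_p}\tau(S+\lambda).$$

This is a finite union of disjoint arcs. For small $\tau$ the arcs are as small as we wish, and $K'$ is within $2\delta$ of $K$. We show that $K'\in\mathcal H$.

Let $K'\cap C$ be a nonempty convex piece. Each arc of $K'$ either lies in $C$ or misses $C$. If the arc with index $\lambda$ lies in $C$, then $C$ contains $\tau\lambda'$ for every lattice neighbor $\lambda'$ of $\lambda$. Since $\Lambda_p$ is a rectangle of lattice points, $C$ contains either all or none of the arcs indexed by $\Lambda_p$.

Let $K_1$ be the set of $p\in K$ for which $C$ contains all of them. It is nonempty. It is relatively open, because $\Lambda_p$ meets $\Lambda_{p'}$ when $\|p-p'\|\le\delta/2$. Moreover,

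$$K_1=K\cap\{p:\ p+(\delta/2)\mathbb B\subset C\},$$

because the square $p+(\delta/2)\mathbb B$ meets $\tau\Lambda_p$ and lies in its convex hull. Thus $K_1$ is a convex piece of $K$. So $K_1=K$, and hence $K'\subset C$.

It follows that, for each $m$, the sets whose components all have diameter less than $1/m$ are dense in $\mathcal H$. They form an open set, since each of them splits into finitely many disjoint compact sets of diameter less than $1/m$. The sets with more than one point also form a dense open subset of $\mathcal H$.

By Baire's theorem, a generic $K\in\mathcal H$ is totally disconnected and has more than one point. It has no isolated point, because an isolated point is a convex piece. Hence it is a Cantor set. ∎

**5.2 Remark.** Separability cannot be omitted from Corollary 2.5. On $\ell^\infty$, the function $f(x)=\liminf_nx_n$ is the infimum of the compact set $D$ of limits along free ultrafilters. By Proposition 1.1, $\partial_Af(x)\subset D$ for all $x$. As $f$ is nowhere Gâteaux differentiable (see [18]), $\partial_Af(x)$ contains two distinct ultrafilter limits. If $N\subset\mathbb N$ belongs to exactly one of these ultrafilters, the hyperplane $\{x^*:\langle x^*,1_N\rangle=1\}$ cuts a nonempty proper convex piece out of $\partial_Af(x)$. So $\partial_Af(x)$ is hull-connected at no point.

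## References

[1] **G. Alberti**, A Lusin type theorem for gradients, J. Funct. Anal. 100 (1991), 110-118.

[2] **K. Allali**, Approximate subdifferentials of marginal functions: the Lipschitzian case, Proc. 9th WSEAS International Conference on Applied Mathematics, Istanbul (2006), 453-459.

[3] **C. Bär and B. Hanke**, Local flexibility for open partial differential relations, Comm. Pure Appl. Math. 75 (2022), 1377-1415.

[4] **D. Borwein, J. M. Borwein and X. Wang**, Approximate subgradients and coderivatives in $\mathbb R^n$, Set-Valued Anal. 4 (1996), 375-398.

[5] **J. M. Borwein, W. B. Moors and X. Wang**, Generalized subdifferentials: a Baire categorical approach, Trans. Amer. Math. Soc. 353 (2001), 3875-3893.

[6] **F. H. Clarke**, Optimization and Nonsmooth Analysis, Wiley-Interscience, New York (1983).

[7] **F. H. Clarke and Yu. S. Ledyaev**, Mean value inequalities, Proc. Amer. Math. Soc. 122 (1994), 1075-1083.

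[8] **A. Daniilidis, R. Deville and S. Tapia-García**, All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function, Proc. London Math. Soc. 129 (2024).

[9] **I. Ekeland**, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324-353.

[10] **O. Hanner and H. Rådström**, A generalization of a theorem of Fenchel, Proc. Amer. Math. Soc. 2 (1951), 589-593.

[11] **A. D. Ioffe**, Approximate subdifferentials and applications I: The finite dimensional theory, Trans. Amer. Math. Soc. 281 (1984), 389-416.

[12] **A. D. Ioffe**, Approximate subdifferentials and applications II, Mathematika 33 (1986), 111-128.

[13] **A. D. Ioffe**, Approximate subdifferentials and applications III: The metric theory, Mathematika 36 (1989), 1-38.

[14] **G. Katriel**, Are the approximate and the Clarke subgradients generically equal?, J. Math. Anal. Appl. 193 (1995), 588-593.

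[15] **A. S. Kechris**, Classical Descriptive Set Theory, Springer, New York (1995).

[16] **J. Malý**, The Darboux property for gradients, Real Anal. Exchange 22 (1996/97), 167-173.

[17] **B. S. Mordukhovich**, Maximum principle in problems of time optimal control with nonsmooth constraints, J. Appl. Math. Mech. 40 (1976), 960-969.

[18] **R. R. Phelps**, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin (1993).
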